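# A universal kernel-based Koopman dictionary for pointwise error bounds, and the cost of bilinear recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observables are needed to predict a nonlinear control system over $T$ steps with a pointwise error bound. We consider smooth sampled systems on a compact, strictly forward invariant set whose variational system is accessible. In each state dimension $n$, one fixed sequence of observables, sampled from a Gaussian process of critical smoothness, is nearly optimal for all such systems. Up to any fixed additive tolerance, it matches the $T$-step projection error of every dictionary of size $N$ with $O(T^3N)$ elements. For small errors, and up to factors of arbitrarily small exponential rate, the optimal dictionary size is the largest *integral* of $\|DF\|^n$ over the state space, where $F$ ranges over the controlled flow maps. The optimal dimension of a recursive surrogate, such as a bilinear one, is instead the *maximum* of $\|DF\|^n$. For a scalar bistable system, the first size is polynomial in $T$ and the second is exponential.

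## I. INTRODUCTION

Koopman-based control replaces a nonlinear system by a model that is linear in a finite dictionary of observables [1], [2]. Exact models of this kind are exceptional. Under an excitability condition, linear ones that contain the state force the system to be affine [3]. Bilinear ones require a finite-dimensional Lie algebra [4], and state-affine ones a finite-dimensional observation space [5]. Guarantees therefore rest on error bounds, and robust control needs these bounds pointwise. Köhne et al. [6] obtained pointwise bounds for kernel dictionaries, and Strässer et al. [7] extended them to a bilinear surrogate of a controlled system. That surrogate has one coordinate per data point, and its authors leave the use of lower-dimensional surrogates open. Related work studies multi-step predictors, which avoid iterating the lifted model [8], and upper bounds on the error in terms of the lifted dimension [9]. These results do not determine how small a dictionary with a given pointwise error can be, or whether a good dictionary supports a good bilinear model.

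In this paper, we answer both questions for long horizons, assuming strict forward invariance of a compact set and accessibility of the variational system. We first prove that one system-independent dictionary is optimal up to a factor $O(T^3)$ and a fixed additive tolerance. We then identify the growth of the optimal size for small errors. Finally, we show that propagating the lifted state recursively can cost exponentially more. For a strongly damped pendulum whose upright position has the unstable eigenvalue $\mu$, prediction up to time $t$ needs $e^{(\mu+o(1))t}$ observables, but a recursive surrogate of dimension $e^{(2\mu+o(1))t}$.

The main new tool is an inverse estimate that holds for arbitrary dictionaries. Its proof is modelled on the orthogonality relations of the wavelet transform [10], iterated in the spirit of quasirandomness [11]. Uniform approximation by random subspaces goes back to Kashin [12]; see also [13] and the comparison of approximate rank with factorization norms in [14]. We also use a rescaling argument of Yomdin [15].

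## II. PRELIMINARIES

We describe the class of systems (Section II-A), the kernel (Section II-B), and the two notions of model size (Section II-C).

### A. Problem setting

Consider
$$\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i=f(x)+G(x)u \tag{1}$$
with inputs in a compact convex set $\mathbb U\subset\mathbb R^m$ with nonempty interior. The states of interest form a nonempty compact subset $\mathbb X$ of the torus $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$, on which $f$ and $G$ are $C^\infty$. After scaling and a cutoff, this covers compact subsets of $\mathbb R^n$ as well as angular variables. We predict an output $\varphi\in C^\infty(\mathbb T^n,\mathbb R^p)$ that is injective on $\mathbb X$, for example the state. Outputs are measured in the maximum norm $|\cdot|$.

Let $F_u$ be the flow of (1) over one sampling period $\Delta t$ with constant input $u$. For a *word* $u=(u_0,\dots,u_{k-1})\in\mathbb U^k$, set $F_u=F_{u_{k-1}}\circ\dots\circ F_{u_0}$. The words of length $0,\dots,T$ form the set $\mathbb U^{\le T}$. We fix a common Lipschitz constant $\Lambda\ge2$ of the one-step maps. Constants $c,C>0$ may change from line to line and depend on the system, but never on the horizon, the word, or the dictionary under comparison.

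**Assumption 1.** $F_u(\mathbb X)\subset\operatorname{int}\mathbb X$ for all $u\in\mathbb U$.

The variational system is $\hat F_v(x,w)=(F_v(x),DF_v(x)w)$. We call a word $v$ *regular into* $(y,w)$ if the map $v'\mapsto\hat F_{v'}^{-1}(y,w)$ has rank $2n$ at $v$.

**Assumption 2.** There is $\ell_0\in\mathbb N$ such that, for all $y\in\mathbb X$ and $w\ne0$, the words regular into $(y,w)$ are dense in $\mathbb U^{\ell_0}$.

Thus, the input can move a state and an infinitesimal displacement independently. This can be checked with Lie brackets. Let $\mathcal L_0$ be the span of the $g_i$ and of all brackets $[X_1,[\dots,[X_k,g_i]]]$ with $X_j\in\{f,g_1,\dots,g_m\}$.

**Lemma 3.** *Suppose that $f,G$ are real analytic near $\mathbb X$ and that*
$$\{(Y(x),DY(x)w):Y\in\mathcal L_0\}=\mathbb R^{2n}\qquad\text{for all }x\in\mathbb X,\ w\neq0. \tag{2}$$
*Then Assumption 2 holds for all sufficiently small $\Delta t$. For every $m\geq1$, condition (2) holds on an open and dense set of $C^\infty$ pairs $(f,G)$.*

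*Proof.* See Appendix C. ∎

### B. Reproducing kernel Hilbert space

Write $b=\sum_{\xi\in\mathbb Z^n}\hat b_\xi e^{i\xi\cdot x}$ and $\langle\xi\rangle=1+\|\xi\|$. The Sobolev norms are given by $\|b\|_{H^s}^2=\sum\langle\xi\rangle^{2s}|\hat b_\xi|^2$. The Wendland kernels used in [6], [7] have native spaces $H^s$ with $s>n/2$. We work at the critical index $n/2$, with a logarithmic correction:
$$\mathsf k(x,x')=\sum_{\xi}k_\xi\, e^{i\xi\cdot(x-x')},\qquad k_\xi=\langle\xi\rangle^{-n}\log^{-3}(e+\|\xi\|). \tag{3}$$
Its native space $\mathbb H$ has the norm $\|b\|_{\mathbb H}^2=\sum|\hat b_\xi|^2/k_\xi$. Let $\psi_1,\psi_2,\dots$ be independent copies of the Gaussian process
$$\psi(x)=\sum_\xi\sqrt{k_\xi}\,\big(\alpha_\xi\cos(\xi\cdot x)+\beta_\xi\sin(\xi\cdot x)\big),$$
where $\alpha_\xi,\beta_\xi$ are independent standard normal variables. We call $\Psi_N^\star=(\psi_1,\dots,\psi_N)^\top$ the *universal dictionary*. The next lemma is a form of the estimate in [13], proved by the method of [16].

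**Lemma 4.** *Almost surely, the $\psi_i$ are continuous and there is $N_0$ such that*
$$\min_{\theta\in\mathbb R^N}\|b-\theta^\top\Psi_N^\star\|_\infty\le C N^{-1/2}\|b\|_{\mathbb H}\qquad\text{for all }N\ge N_0,\ b\in\mathbb H,$$
*where $C$ depends only on $n$.*

*Proof.* The terms of $\psi$ with $2^j\le\log(e+\|\xi\|)<2^{j+1}$ form a trigonometric polynomial with pointwise variance at most $C4^{-j}$. By Bernstein's inequality, its supremum norm is at most twice its maximum modulus on a grid of $\exp(C2^j)$ points. The expected norm is therefore at most $C2^{-j/2}$. Summing over $j$ gives continuity and $C_\psi:=\mathbb E\|\psi\|_\infty<\infty$.

For a signed measure $\mu$, let $\sigma(\mu)^2$ be the variance of $\mu(\psi)=\int\psi\,d\mu$. Cauchy–Schwarz gives $|\mu(b)|\le\sigma(\mu)\|b\|_{\mathbb H}$. Set $r=8C_\psi/\sqrt N$ and
$$Z=\sup_{\|\mu\|_{TV}\le1,\ \sigma(\mu)\le r}\Big(\mathbb E|\mu(\psi)|-\frac1N\sum_{i=1}^N|\mu(\psi_i)|\Big).$$
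Symmetrization and the contraction principle [17] yield $\mathbb EZ\le2C_\psi/\sqrt N=r/4$. Moreover, $Z$ is $r/\sqrt N$-Lipschitz in the Gaussian coefficients. Gaussian concentration thus gives $Z\le3r/4$ with probability at least $1-e^{-N/8}$.

On this event, every $\mu$ with $\|\mu\|_{TV}\le1$ that annihilates $\psi_1,\dots,\psi_N$ has $\sigma(\mu)<r$. Otherwise, scaling it to $\sigma(\mu)=r$ would give $Z\ge\sqrt{2/\pi}\,r>3r/4$. By the Hahn–Banach theorem, the distance from $b$ to the span of $\psi_1,\dots,\psi_N$ is at most $r\|b\|_{\mathbb H}$. The Borel–Cantelli lemma completes the proof. ∎

### C. Koopman dictionaries and surrogates

The Koopman operator of a word $u$ maps $\varphi$ to $b_u:=\varphi\circ F_u$. A *dictionary* of size $N\geq1$ is a bounded Borel map $\Psi:\mathbb X\to\mathbb R^N$. Its pointwise *projection error* over the horizon $T$ is
$$e_T(\Psi)=\sup_{u\in\mathbb U^{\le T}}\ \min_{\Theta\in\mathbb R^{p\times N}}\ \sup_{x\in\mathbb X}|b_u(x)-\Theta\Psi(x)|.$$
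This is the error of the best multi-step predictor $\Theta(u)\Psi(x)$.

A *recursive surrogate* of dimension $N$ has the form
$$z_0=\Psi(x),\qquad z_{k+1}=M_k(u_k)z_k,\qquad\hat y_k=\Theta_kz_k, \tag{4}$$
with bounded Borel maps $M_k:\mathbb U\to\mathbb R^{N\times N}$. Its error is the supremum of $|\hat y_k-b_u(x)|$ over $x\in\mathbb X$, $k\le T$ and $u\in\mathbb U^k$. After adding a constant coordinate, (4) contains all linear and bilinear lifted models with linear read-out, including the surrogate of [7].

Let $N_{\rm dict}(T,\varepsilon)$ be the least size of a dictionary with $e_T(\Psi)<\varepsilon$. Let $N_{\rm rec}(T,\varepsilon)$ be the least dimension of a recursive surrogate with error less than $\varepsilon$. Clearly $N_{\rm dict}\le N_{\rm rec}$.

## III. OPTIMAL DICTIONARIES AND SURROGATES WITH POINTWISE ERROR BOUNDS

Section III-A states the inverse estimate and deduces the near-optimality of $\Psi^\star_N$. Section III-B determines the two optimal sizes.

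### A. Universal dictionary

The following theorem turns the existence of a small model into smoothness, although the model itself need not be continuous.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, and let $J\ge1$. There are a constant $C_J$ and an open set $\mathbb X^+\supset\mathbb X$, which every one-step map sends into $\mathbb X$, with the following property. Let $\varepsilon\le\|\varphi\|_\infty+1$, and let a recursive surrogate of dimension $N$ have error less than $\varepsilon$ over the horizon $T$. Then, for every $u\in\mathbb U^{\le T}$, there is $\tilde b_u:\mathbb T^n\to\mathbb R^p$ with*
$$|\tilde b_u-b_u|\le\varepsilon\ \text{ a.e. on }\mathbb X^+,\qquad\|\tilde b_u\|_\infty\le C_J,\qquad\|\tilde b_u\|_{H^{nJ/2}}^2\le C_JN^J. \tag{5}$$
*For $J=1$, it suffices that some dictionary of size $N$ has $e_T(\Psi)<\varepsilon$.*

*Proof.* See Appendix A. ∎

For $J=1$, the index in (5) is the critical index of the kernel (3). This yields our main result.

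**Theorem 6.** *For almost every sequence $\psi_1,\psi_2,\dots$, the following holds. For every system satisfying Assumptions 1 and 2, there is $C$ such that, for all $T\ge1$, all $\eta\in(0,1]$ and every dictionary $\Psi$ of any size $N$,*
$$e_T(\Psi^\star_{N'})\le e_T(\Psi)+\eta\qquad\text{whenever}\qquad N'\ge C\,\eta^{-2}\big(T+\log\tfrac1\eta\big)^3N .$$

*Proof.* Fix a sequence satisfying Lemma 4. Since $e_T(\Psi)\le\|\varphi\|_\infty$, Theorem 5 applies with $J=1$ and $\varepsilon=e_T(\Psi)+\eta/3$.

Let $\kappa$ be a smooth probability density supported in the unit ball, and let $\kappa_h=h^{-n}\kappa(\cdot/h)$ with $h=c\eta\Lambda^{-T}$. The function $b_u$ is $C\Lambda^T$-Lipschitz. Hence, for small $c$,
$$|\kappa_h*\tilde b_u-b_u|\le\varepsilon+\eta/3\quad\text{on }\mathbb X.$$
The inequality $e+\|\xi\|\le(e/h)(1+h\|\xi\|)$ and the decay of $\hat\kappa$ give $|\hat\kappa(h\xi)|^2\log^3(e+\|\xi\|)\le C\log^3(e/h)$. Therefore, by (5),
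$$\|\kappa_h*\tilde b_u\|_{\mathbb H}^2\le C\big(T+\log\tfrac1\eta\big)^3N.$$
For $N'$ as stated, with $C\geq N_0$ large, Lemma 4 approximates each component of $\kappa_h*\tilde b_u$ to within $\eta/3$. ∎

The competitor $\Psi$ may be designed with full knowledge of the system, the output and the horizon. At a fixed tolerance, this knowledge saves at most a factor $O(T^3)$.

### B. Optimal sizes

Define
$$I_T=\max_{u\in\mathbb U^{\le T}}\int_{\mathbb X}\|DF_u(x)\|^n\,dx,\qquad S_T=\max_{u\in\mathbb U^{\le T}}\ \max_{x\in\mathbb X}\|DF_u(x)\|^n .$$

**Theorem 7.** *Suppose Assumption 1 holds. Let $T\ge1$, $\varepsilon\in(0,1]$ and $\delta>0$.*

*(a) We have $N_{\rm dict}(T,\varepsilon)\le C\varepsilon^{-n-1}(T+\log\frac1\varepsilon)^{n+3}I_T$. Almost surely, the universal dictionary attains such a bound.*

*(b) We have $N_{\rm rec}(T,\varepsilon)\le C_{\delta,\varepsilon}\,e^{\delta T}S_T$. This is attained by sampling a continuous-time bilinear system whose dictionary consists of Wendland features on a uniform grid, with a smoothness degree depending on $\delta$.*

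*(c) If Assumption 2 also holds, there are $c_\delta,\varepsilon_\delta>0$ such that, for $\varepsilon\le\varepsilon_\delta$,*
$$N_{\rm dict}(T,\varepsilon)\ge c_\delta e^{-\delta T}I_T,\qquad N_{\rm rec}(T,\varepsilon)\ge c_\delta e^{-\delta T}S_T .$$

*Proof.* See Appendix B. ∎

A dictionary thus pays for sensitive initial states in proportion to their volume, even though their location changes with the input. A recursive surrogate pays as if every initial state were as sensitive as the worst one. In particular, no model order reduction within the class (4) improves on the exponential rate of a uniform kernel grid. Some condition like Assumption 2 is necessary: for $G=0$, delay coordinates give an exact surrogate of dimension $p(T+1)$.

**Remark 8.** Standard dictionaries do not share the property in Theorem 6. Let $\Psi$ be a basis of the trigonometric polynomials of degree at most $q$, or of the algebraic ones if $\mathbb X\subset\mathbb R^n$, so that $N\asymp q^n$. On compact subsets of $\operatorname{int}\mathbb X$, the gradient of such a polynomial is at most $Cq$ times its supremum norm on $\mathbb X$, by the inequalities of Bernstein and Videnskii [18]. Composing the approximant for $(u_1,u_2,\dots)$ with $F_{u_0}$ gives a $Cq$-Lipschitz approximant of $b_u$ near $\mathbb X$. Part III c) of Appendix B then shows that $e_T(\Psi)<\varepsilon_\delta$ forces $N\ge ce^{-\delta T}S_T$.

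**Remark 9.** Theorems 6 and 7(a) count observables. They do not bound the cost of learning or evaluating $u\mapsto\Theta(u)$. Because of the factor $\eta^{-2}$, Theorem 6 concerns long horizons, not high accuracy at a fixed horizon. The lower bounds do not apply to nonlinear read-outs, to re-lifting after each step, or to feedback designs that use only a one-step residual bound.

## IV. EXAMPLES

In both examples, $\mathbb U=[-\bar u,\bar u]$ with an arbitrary $\bar u\in(0,1]$. The period $\Delta t$ is fixed and sufficiently small, $t=T\Delta t$, and $\varepsilon\in(0,1)$ is arbitrary but fixed. Assumption 1 holds because the vector fields point inward on $\partial\mathbb X$. We use the following consequence of (5) for recursive surrogates, proved in Part III of Appendix B:
$$\|\nabla\tilde b_u\|_\infty^n\le C_JN^{J/(J-1)}\qquad\text{for all }J\ge4. \tag{6}$$

**Bistable system.** Let $\dot x=x-x^3+u$, $\mathbb X=[-2,2]$ and $\varphi(x)=x$. The fields $1$ and $x$ belong to $\mathcal L_0$, so (2) holds. The flow maps are increasing, so $I_T\le4$. Since $f'\le1$ with equality at the origin, $S_T=e^t$. The unforced trajectories from $\pm\beta e^{-t}$ end near $\pm\beta/\sqrt{1+\beta^2}$, and these values differ by more than $2\varepsilon$ for large $\beta$. Hence $\|\nabla\tilde b_u\|_\infty\ge ce^t$ for the zero word and large $t$. Theorem 7 and (6) give
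$$N_{\rm dict}=O(T^4),\qquad N_{\rm rec}=e^{(1+o(1))t}.$$

**Damped pendulum.** Let $\dot x_1=x_2$ and $\dot x_2=\sin x_1-\gamma x_2+u$ with $\gamma\ge2$. Take $\mathbb X=\mathbb T\times[-2,2]$ and $\varphi=(\cos x_1,\sin x_1,x_2)$. The upright position $x=0$ has the unstable eigenvalue $\mu=\sqrt{1+\gamma^2/4}-\gamma/2$.

To check (2) at $x^*$, put $\phi=\sin(x_1-x_1^*)$. The space $\mathcal L_0$ contains the constant fields, $Y=(0,\phi)$, $Z=[f,Y]-\gamma Y=(-\phi,x_2\phi')$, and $[f,Z]$. At $x^*$, the derivatives of the last three fields in the direction $w$ are $(0,w_1)$, $(-w_1,w_2)$ and $(-2w_2,\ast)$. These span $\mathbb R^2$ for $w\ne0$.

In the coordinates $(x_1,x_1+2x_2/\gamma)$, the Jacobian of the vector field is
$$\begin{bmatrix}-\gamma/2&\gamma/2\\ \gamma/2+(2/\gamma)\cos x_1&-\gamma/2\end{bmatrix}.$$
Its off-diagonal entries are nonnegative and are largest at the origin. Thus $DF_u$ is entrywise nonnegative in these coordinates, and $\|DF_u\|\le Ce^{\mu t}$. The flow commutes with translation by $2\pi(1,1)$. Consequently, $DF_u\,(1,1)^\top$ integrates to $2\pi(1,1)^\top$ over each circle $x_2=\text{const}$. This gives $\int_{\mathbb X}\|DF_u\|\le C$, and hence $I_T\le Ce^{\mu t}$ and $S_T\le Ce^{2\mu t}$.

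For the lower bounds, take the zero word. A smooth planar flow is $C^1$-conjugate to its linearization near a saddle [19]. Let $(a_1,a_2)$ be the resulting unstable and stable coordinates. The energy decreases along the unstable manifold, which therefore converges to the hanging position. Hence, for a suitable $\beta$, all small $a_2$ and large $t$, the final values of $\cos x_1$ from $(0,a_2)$ and $(\beta e^{-\mu t},a_2)$ differ by at least $2\varepsilon+c$. So $\tilde b_u$ changes by at least $c$ along almost every segment joining such a pair. It follows that $\|\nabla\tilde b_u\|_\infty\ge ce^{\mu t}$ and, by Cauchy–Schwarz, $\|\tilde b_u\|_{H^1}^2\ge ce^{\mu t}$. With (5), (6) and Theorem 7, we obtain
$$ce^{\mu t}\le N_{\rm dict}\le CT^5e^{\mu t},\qquad N_{\rm rec}=e^{(2\mu+o(1))t}.$$

## V. CONCLUSION

Under strict forward invariance and accessibility of the variational system, one kernel-based dictionary is nearly optimal for pointwise prediction over long horizons at a fixed tolerance. For small errors, the optimal dictionary size is governed by the integral of $\|DF_u\|^n$, and the optimal recursive dimension by its maximum. A small projection error is therefore not enough for an accurate bilinear surrogate, which may have to be exponentially larger than the dictionary.

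## APPENDIX A. PROOF OF THEOREM 5

Part I shows that averaging over inputs gains $n/2$ derivatives, even with a rough weight. Part II applies this $J$ times, at the cost of a factor $\sqrt N$ each time.

**Part I – Smoothing by input averaging.**

**Lemma 10.** *Let $v_*\in\operatorname{int}\mathbb U^\ell$ be regular into $(y_*,w)$ for every $w\ne0$. There are neighborhoods $\mathcal Y$ of $y_*$ and $\mathcal O\subset\mathbb U^\ell$ of $v_*$ such that, for all $\alpha\in C_c^\infty(\mathcal Y\times\mathcal O)$ and $s\ge0$, the function*
$$R(y)=\int\alpha(y,v)\,\gamma(v)\,a(F_v^{-1}y)\,dv$$
*satisfies $\|R\|_{H^{s+n/2}}\le C_{\alpha,s}\|\gamma\|_{L^2}\|a\|_{H^s}$ for all $\gamma\in L^2$ and $a\in H^s$.*

*Proof.* Let $x_*=F_{v_*}^{-1}y_*$. For $r\ge0$ and a unit vector $\theta$, define
$$\Xi(v)=\Big(F_v(x),\ \int_0^1DF_v(x+tr\theta)\,\theta\,dt\Big)\in\mathbb R^{2n}.$$
For $r=0$, this is $\hat F_v(x,\theta)$. Differentiating $\hat F_v\circ\hat F_v^{-1}=\mathrm{id}$ in $v$ shows that $\partial_v\Xi$ has rank $2n$ at $(x,r,v)=(x_*,0,v_*)$ for every $\theta$. By compactness of the sphere, there are a ball $X$ about $x_*$ of diameter $r_0<1$ and a neighborhood $\mathcal O$ such that $\partial_v\Xi$ is uniformly surjective for $x\in X$, $r\le r_0$, $v\in\mathcal O$ and all $\theta$. Shrink $\mathcal O$ and choose $\mathcal Y$ so that $F_v^{-1}\mathcal Y\subset X$ for $v\in\mathcal O$.

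Let $b$ be a real trigonometric polynomial, and put $\beta(x,v)=\alpha(F_vx,v)|\det DF_v(x)|$. Substituting $y=F_vx$ and applying Cauchy–Schwarz in $v$ gives
$$\Big|\int Rb\,dy\Big|^2\le\|\gamma\|_{L^2}^2\iint a(x)a(x')\Gamma(x,x')\,dx\,dx', \tag{7}$$
where
$$\Gamma(x,x')=\int\beta(x,v)\beta(x',v)\,b(F_vx)\,b(F_vx')\,dv .$$
Write $x'=x+r\theta$ and expand both factors $b$ in Fourier series. The resulting phases are
$$\xi'\cdot F_vx'-\xi\cdot F_vx=(\xi'-\xi,\ r\xi')\cdot\Xi(v).$$
Their gradients in $v$ have norm at least $c\|(\xi'-\xi,r\xi')\|$, and their higher derivatives are bounded by constant multiples of the same norm. Integrating by parts $3n$ times yields
$$|\Gamma(x,x')|\le C\sum_{\xi,\xi'}|\hat b_\xi||\hat b_{\xi'}|\big(\langle\xi-\xi'\rangle+r\langle\xi'\rangle\big)^{-3n}.$$
The integral of the last factor over $x'$ is at most
$$C\langle\xi-\xi'\rangle^{-2n}\langle\xi'\rangle^{-n}\le C\langle\xi-\xi'\rangle^{-3n/2}\langle\xi\rangle^{-n/2}\langle\xi'\rangle^{-n/2}.$$
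Since $\langle\xi\rangle^{-3n/2}$ is summable, Young's inequality gives $\sup_x\int|\Gamma(x,x')|\,dx'\le C\|b\|_{H^{-n/2}}^2$. As $\Gamma$ is symmetric, Schur's test bounds (7) by $C\|\gamma\|_{L^2}^2\|a\|_{L^2}^2\|b\|_{H^{-n/2}}^2$. Duality proves the case $s=0$.

For integer $s$, each derivative of $R$ of order at most $s$ is a finite sum of integrals of the same form. These have other amplitudes $\alpha$ and contain derivatives of $a$ of order at most $s$. This proves the integer cases. The remaining cases follow by interpolation, since $a\mapsto R$ is linear for fixed $\gamma$. ∎

**Part II – Iteration along the surrogate.** Set $\ell=(n+n^2)\ell_0$ and $K=J\ell$. Let $\mathbb Y$ be the compact set of states reachable from $\mathbb X$ in exactly $K+1$ steps, and fix $y_*\in\mathbb Y$.

*a) Choice of a history.* By Assumption 1, $y_*$ is the endpoint of a $K$-step trajectory in $\operatorname{int}\mathbb X$. For all words close to the word of this trajectory, the backward trajectory from $y_*$ also lies in $\operatorname{int}\mathbb X$. Among these words, we choose $(v_1^*,\dots,v_J^*)$ with $v_j^*\in\operatorname{int}\mathbb U^\ell$ as follows. Writing $y_J=y_*$ and $y_{j-1}=F_{v_j^*}^{-1}y_j$, we require that $v_j^*$ be regular into $(y_j,w)$ for *all* $w\ne0$.

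The blocks are built backward in time. For a word $v$ ending at $y$, define a vector field $Y_i=(\partial_iF_v)\circ F_v^{-1}$ for each scalar coordinate $i$ of $v$. Let $E(v)\subset\mathbb R^{n+n^2}$ be the span of the pairs $(Y_i(y),DY_i(y))$. By the chain rule, $v$ is regular into $(y,w)$ exactly when
$$\{(e,Hw):(e,H)\in E(v)\}=\mathbb R^{2n}.$$
Prepending a word does not change the existing fields $Y_i$, so it can only enlarge $E$. If $v$ is not regular into some $(y,w)$, Assumption 2 provides $v'\in\operatorname{int}\mathbb U^{\ell_0}$, arbitrarily close to the prescribed word, that is regular into $\hat F_v^{-1}(y,w)$. Then $v'v$ is regular into $(y,w)$, so $\dim E$ has increased. This can happen at most $n+n^2$ times. Starting from the empty word, and padding with interior words if necessary, we obtain the required block.

*b) Averaging operators.* Let $\mathcal Y_j,\mathcal O_j$ be given by Lemma 10 for $(y_j,v_j^*)$, and let $\mathcal Y_0=\operatorname{int}\mathbb X$. Choose cutoffs $\chi_j\in C_c^\infty(\mathcal Y_j,[0,1])$ equal to one near $y_j$, and probability densities $\omega_j\in C_c^\infty(\mathcal O_j)$. For a function $\zeta(x,v_1,\dots,v_j)$, define recursively
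$$R_0\zeta=\chi_0\zeta,\qquad(R_j\zeta)(y)=\chi_j(y)\int\omega_j(v_j)\,\big(R_{j-1}\zeta(\cdot,v_j)\big)(F_{v_j}^{-1}y)\,dv_j .$$
Then $\|R_J\zeta\|_\infty\le\|\zeta\|_\infty$. Take the supports of the $\omega_j$ close to $v_j^*$, and take a small ball $B$ about $y_*$. All cutoffs then equal one along the backward trajectories from $B$, so
$$(R_J\zeta)(y)=\int\zeta(F_v^{-1}y,v)\prod_{j=1}^J\omega_j(v_j)\,dv\qquad\text{for }y\in B. \tag{8}$$
None of these choices depends on the surrogate.

Let $V_j\subset L^2(\mathbb X\times\mathbb U^{j\ell})$ be the span of the components of $z_{j\ell}$. Then $\dim V_j\le N$, and the recursion (4) gives $V_j\subset V_{j-1}\otimes L^2(\mathbb U^\ell)$. We claim that
$$\|R_j\zeta\|_{H^{nj/2}}\le CN^{j/2}\|\zeta\|_{L^2}\qquad\text{for }\zeta\in V_{j-1}\otimes L^2(\mathbb U^\ell). \tag{9}$$
The corresponding bound for $j=0$ is trivial on $V_0$. For the induction step, expand $\zeta=\sum_i\gamma_i(v_j)e_i$ in an orthonormal basis $(e_i)$ of $V_{j-1}$. Then $\sum_i\|\gamma_i\|_{L^2}\le\sqrt N\|\zeta\|_{L^2}$. Lemma 10 and the induction hypothesis give
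$$\|R_j\zeta\|_{H^{nj/2}}\le C\sum_i\|\gamma_i\|_{L^2}\|R_{j-1}e_i\|_{H^{n(j-1)/2}}\le CN^{j/2}\|\zeta\|_{L^2}.$$

*c) Construction of $\tilde b_u$.* For words of length at most $K$, take $\tilde b_u=b_u$. Otherwise, write $u=u''u'$ with $u''\in\mathbb U^{K+1}$. For $v\in\mathbb U^K$, let $\zeta(x,v)$ be the prediction from $x$ under the word $vu'$. Its components lie in $V_J$, and
$$|\zeta(x,v)-b_{u'}(F_vx)|\le\varepsilon. \tag{10}$$
If $J=1$ and only a dictionary is given, let $V_0$ be its span and put $\zeta=\Theta(v)\Psi(x)$. Since $e_T(\Psi)<\varepsilon$ and $v\mapsto b_{vu'}$ is continuous in the supremum norm, (10) holds with a piecewise constant $\Theta$.

In both cases, $|\zeta|\le2\|\varphi\|_\infty+1$. By (8)–(10), $R_J\zeta$ satisfies the two norm bounds in (5) and is within $\varepsilon$ of $b_{u'}$ on $B$.

Cover $\mathbb Y$ by finitely many such balls, and combine the functions $R_J\zeta$ by a fixed smooth partition of unity. The result $\tilde b$ is within $\varepsilon$ of $b_{u'}$ on a fixed open set $\mathbb Y^+\supset\mathbb Y$. Set $\tilde b_u=\tilde b\circ F_{u''}$. The maps $F_{u''}$ form a compact family of smooth diffeomorphisms, so the norm bounds persist. By compactness, there is a neighborhood $\mathbb X^+$ of $\mathbb X$ that all $F_{u''}$ send into $\mathbb Y^+$ and all one-step maps send into $\mathbb X$. This proves (5). ∎

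## APPENDIX B. PROOF OF THEOREM 7

We prove the three statements in turn. Let $(P_j)_{j\ge0}$ be a smooth dyadic Littlewood–Paley decomposition on $\mathbb T^n$, and let $\tilde P_j$ be slightly wider smooth multipliers with $\tilde P_jP_j=P_j$. These operators are uniformly bounded on $L^q$, and $\|P_jb\|_{L^q}\le C2^{-j}\|b\|_{W^{1,q}}$ for $1\le q\le\infty$.

**Part I – Upper bound for dictionaries.** Put $L=T+\log(1/\varepsilon)$. Let $\chi\in C_c^\infty(\operatorname{int}\mathbb X)$ equal one on all one-step images of $\mathbb X$. For $u=u_0u'$, let $b$ be a component of $(\chi b_{u'})\circ F_{u_0}$, which agrees with $b_u$ on $\mathbb X$. For the empty word, let $b$ be a component of $\varphi$. Since $I_T\ge\operatorname{vol}\mathbb X$,
$$\|b\|_\infty\le C,\qquad\|b\|_{W^{1,n}}^n\le CI_T,\qquad\|b\|_{W^{1,\infty}}\le C\Lambda^T .$$
With $j_0=\lceil CL\rceil$ and $\vartheta=c\varepsilon/L$, define
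$$b^\sharp=\sum_{j\le j_0}\tilde P_j\big(P_jb\cdot\mathbf 1_{\{|P_jb|>\vartheta\}}\big).$$
For suitable constants, $\|b-b^\sharp\|_\infty\le C2^{-j_0}\Lambda^T+Cj_0\vartheta\le\varepsilon/2$. Wherever $|P_jb|>\vartheta$, we have $|P_jb|^2\le C\vartheta^{1-n}|P_jb|^n$. The frequency supports of the summands have bounded overlap, so
$$\|b^\sharp\|_{\mathbb H}^2\le CL^3\sum_{j\le j_0}2^{jn}\vartheta^{1-n}\|P_jb\|_{L^n}^n\le C\varepsilon^{1-n}L^{n+3}I_T .$$
Applying Lemma 4 to $b^\sharp$ with accuracy $\varepsilon/4$ proves (a).

**Part II – Upper bound for recursive surrogates.** By Assumption 1, $S_T$ is submultiplicative. Hence $\lambda=\lim_T(nT)^{-1}\log S_T\ge0$ exists, and $S_T\ge e^{n\lambda T}$. We use a Galerkin approximation of the generator with a small diffusion, as in [20].

*a) Kernel estimates.* Take a Wendland kernel of smoothness degree $s\ge2$ and set $\tau=s+(n+1)/2$. Its Fourier coefficients satisfy $\theta_\xi\asymp\langle\xi\rangle^{-2\tau}$ [21, Thm. 10.35]. Let $\Phi$ collect its features on the uniform grid with $\nu^n$ points, where $\nu$ is odd. Let $V$ be their span, $\mathcal I$ the kernel interpolation operator, and $\Pi$ the $L^2$-projection onto $V$. Then
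$$\|a-\mathcal Ia\|_{C^2}\le C\nu^{2+n/2-\tau}\|a\|_{H^\tau}\quad(a\in H^\tau),\qquad\|a\|_\infty\le C\nu^{n/2}\|a\|_{L^2}\quad(a\in V). \tag{11}$$

For the first bound, $\mathcal I$ is an orthogonal projection in the native space, so $e=a-\mathcal Ia$ satisfies $\|e\|_{H^\tau}\le C\|a\|_{H^\tau}$. Since $e$ vanishes on the grid, its Fourier coefficients sum to zero in each residue class modulo $\nu$. Therefore $\sum_\xi\langle\xi\rangle^2|\hat e_\xi|\le2\sum_{\|\xi\|_\infty>\nu/2}\langle\xi\rangle^2|\hat e_\xi|$, and Cauchy–Schwarz applies.

For the second bound, $\hat a_\xi/\theta_\xi$ is $\nu$-periodic, and $\sum_{\xi'\equiv\xi}\theta_{\xi'}\le C\theta_\xi$ when $\|\xi\|_\infty<\nu/2$. Thus $\sum_\xi|\hat a_\xi|\le C\sum_{\|\xi\|_\infty<\nu/2}|\hat a_\xi|$, and Cauchy–Schwarz applies again.

*b) The surrogate.* Set $\sigma=e^{-(\lambda+\delta)T}$ and $\nu\asymp e^{(\lambda+2\delta)T}$. Let
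$$\mathcal A_u=(f+Gu)\cdot\nabla+\tfrac{\sigma^2}2\Delta_x,$$
and define $\hat{\mathcal A}_u$ in the same way with $\mathcal If,\mathcal IG$ in place of $f,G$. The identities $(A+\sum_iu_iB_i)\Phi=\Pi\hat{\mathcal A}_u\Phi$ and $\Theta\Phi=\mathcal I\varphi$ define the bilinear system
$$\dot z=\Big(A+\sum\nolimits_iu_iB_i\Big)z,\qquad z(0)=\Phi(x),\qquad\hat y=\Theta z .$$
For a word of length $k\le T$, its prediction is $\hat a(k\Delta t)$. Here $\partial_t\hat a=\Pi\hat{\mathcal A}\hat a$ and $\hat a(0)=\mathcal I\varphi$, with the inputs applied in reverse order. Let $a$ solve $\partial_ta=\mathcal Aa$, $a(0)=\varphi$, with the same inputs.

*c) Galerkin error.* The maximum principle bounds $\|a\|_\infty$. For an integer $q\ge1$, let $E=\sum_\xi\|\xi\|^{2q}|a_\xi|^2$, where $a_\xi$ are the Fourier coefficients of $a$. Differentiating the equation and integrating by parts gives
$$\dot E\le\sum_\xi\big(C\|\xi\|^{2q}-\sigma^2\|\xi\|^{2q+2}\big)|a_\xi|^2\le-E+C\sigma^{-2q}.$$
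By interpolation, $\|a\|_{H^{\tau+2}}\le C\sigma^{-\tau-2}$ at all times. The difference $e=\hat a-\mathcal Ia\in V$ satisfies $e(0)=0$ and
$$\partial_te=\Pi\hat{\mathcal A}e+\Pi\big[\hat{\mathcal A}(\mathcal Ia-a)+(\hat{\mathcal A}-\mathcal A)a+(\mathcal Aa-\mathcal I\mathcal Aa)\big].$$
By (11), the bracket is at most $C\nu^{2+n/2-\tau}\sigma^{-\tau-2}$. For large $\nu$, integration by parts gives $\langle\hat{\mathcal A}e,e\rangle\le\kappa\|e\|_{L^2}^2$ with $\kappa=1+\max|\operatorname{div}(f+Gu)|$, which does not depend on $s$. Gronwall's inequality and (11) yield
$$\|\hat a-a\|_\infty\le CTe^{\kappa T\Delta t}\nu^{n+2-\tau}\sigma^{-\tau-2}.$$
Choose $s$ such that $\tau\delta>\kappa\Delta t+(n+4)(\lambda+2\delta)$. Then this bound tends to zero as $T\to\infty$.

*d) Diffusion error.* We have $a(k\Delta t)(x)=\mathbb E\varphi(X_{k\Delta t})$, where $X$ solves (1) from $x$ with additive noise $\sigma\,dW$. By the definition of $\lambda$, there are $k_0$ and $r>0$ such that every $F_v$ with $v\in\mathbb U^{k_0}$ is $e^{(\lambda+\delta/2)k_0}$-Lipschitz on the $r$-ball about each point of $\mathbb X$.

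Over $k_0$ steps, the noise displaces the solution by at most $C\sigma W^*$, where $W^*=\sup_{t\le T\Delta t}\|W_t\|$. By induction over these blocks, the distance between $X_{k\Delta t}$ and $F_u(x)$ is at most $CW^*e^{-\delta T/2}$ whenever this quantity is at most $r$. Since $\varphi$ is bounded and Lipschitz,
$$|a(k\Delta t)-b_u|\le C\sqrt T\,e^{-\delta T/2}\quad\text{on }\mathbb X.$$

The total error is thus less than $\varepsilon$ for $T\ge T_0(\delta,\varepsilon)$, and the dimension is $\nu^n\le Ce^{2n\delta T}S_T$. For $T<T_0$, use the surrogate for $T_0$. Renaming $\delta$ proves (b).

**Part III – Lower bounds.**

*a) Cubes with small images.* We lift all maps to $\mathbb R^n$ and write $u|j$ for the prefix of $u$ of length $j$. We claim that there are $r\in(0,1/\Lambda)$ and $C$, depending on $\delta$, such that every cube $Q$ of side $h$ satisfies
$$\operatorname{diam}F_{u|j}(Q)\le r\ \text{ for all }j\le k\quad\Longrightarrow\quad h\max_Q\|DF_{u|k}\|\le Ce^{\delta k}. \tag{12}$$

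Choose an integer $q\ge2$ with $(2\Lambda)^{1/q}\le e^\delta$. Write $Q=x_Q+h[0,1]^n$ and $\gamma_j(z)=F_{u|j}(x_Q+hz)-F_{u|j}(x_Q)$. Put $a_j=r+\|D^q\gamma_j\|_\infty$. Since $\|\gamma_j\|_\infty\le r$, the Landau–Kolmogorov inequality on the unit cube gives
$$\|D^i\gamma_j\|_\infty\le C_qr^{1-i/q}a_j^{i/q},\qquad1\le i\le q.$$
In the chain rule for $D^q\gamma_{j+1}$, the leading term is at most $\Lambda\|D^q\gamma_j\|_\infty$. Every other term contains at least two derivatives of $\gamma_j$, with orders summing to $q$, and is therefore at most $Cra_j$. For small $r$, it follows that $a_{j+1}\le2\Lambda a_j$. As $a_0=r$, the case $i=1$ proves (12).

By injectivity and compactness, there is $\rho\in(0,1]$ such that $|\varphi(x)-\varphi(x')|\ge\rho$ for all $x,x'\in\mathbb X$ at distance at least $r$. Set $\varepsilon_\delta=\rho/8$.

Fix $u\in\mathbb U^{\le T}$. Consider the dyadic cubes that meet $\mathbb X$, starting from a fixed generation in which they lie in $\mathbb X^+$ and have diameter at most $r$. Call such a cube *tame* if its images under all prefixes of $u$ have diameter at most $r$, and *wild* otherwise. For a wild cube $Q$, let $j\ge1$ be the first time at which the diameter exceeds $r$. This image lies in $\mathbb X$ and has diameter less than one. Hence there are $x,x'\in Q$ with
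$$|b_{u|j}(x)-b_{u|j}(x')|\ge\rho. \tag{13}$$

*b) Dictionaries.* For $n=1$, we have $I_T\le2\pi$ and there is nothing to prove. For $n\ge2$, we use the Gagliardo–Nirenberg inequality
$$\|\nabla a\|_{L^n}^n\le C\|a\|_\infty^{n-2}\|a\|_{H^{n/2}}^2 .$$
It is trivial for $n=2$. For $n>2$, put $a^*=\sup_j2^{j(n/2-1)}\|\nabla P_ja\|$, so that $\|a^*\|_{L^2}\le C\|a\|_{H^{n/2}}$. Summing $\min\{C2^j\|a\|_\infty,\,2^{j(1-n/2)}a^*\}$ over $j$ gives $\|\nabla a\|\le C\|a\|_\infty^{1-2/n}(a^*)^{2/n}$ almost everywhere, which proves it.

Let a dictionary of size $N$ have $e_T(\Psi)<\varepsilon_\delta$. Theorem 5 with $J=1$ then gives
$$\int\|\nabla\tilde b_{u|j}\|^n\le CN\qquad\text{for every prefix }u|j. \tag{14}$$

Let $Q$ be a wild cube of side $h$, with $j,x,x'$ as in (13). By (12) at time $j-1$, the function $b_{u|j}$ is $Ce^{\delta T}/h$-Lipschitz on $Q$. Hence $x$ and $x'$ have neighborhoods in $Q$, each of volume at least $ce^{-n\delta T}h^n$, between which the values of $b_{u|j}$ differ by at least $\rho/2$. The values of $\tilde b_{u|j}$ then differ by at least $\rho/4$ almost everywhere. On one of the two sets, $\tilde b_{u|j}$ is therefore at least $\rho/8$ away from its mean over $Q$. Poincaré's inequality gives
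$$\int_Q\|\nabla\tilde b_{u|j}\|^n\ge ce^{-n\delta T}.$$

By (14), there are at most $CNe^{n\delta T}$ wild cubes for each generation and each time $j$. Cubes of diameter at most $r\Lambda^{-T}$ are tame, so only $O(T)$ generations contain wild cubes. The maximal tame cubes cover $\mathbb X$, and each of them belongs to the first generation or has a wild parent. Their number is thus at most $CT^2Ne^{n\delta T}$. By (12), each contributes at most $Ce^{n\delta T}$ to $\int_{\mathbb X}\|DF_u\|^n$. Consequently,
$$I_T\le CT^2e^{2n\delta T}N.$$

*c) Recursive surrogates.* For $s>1+n/2$, we have $\|\nabla P_ja\|_\infty\le C\min\{2^j\|a\|_\infty,\,2^{j(1+n/2-s)}\|a\|_{H^s}\}$. Summing over $j$ gives
$$\|\nabla a\|_\infty\le C\|a\|_\infty^{1-\vartheta}\|a\|_{H^s}^{\vartheta},\qquad\vartheta=(s-n/2)^{-1}.$$
Taking $s=nJ/2$ and using (5) proves (6).

Let a recursive surrogate of dimension $N$ have error less than $\varepsilon_\delta$. By (6), every $b_{u|j}$ varies by at most $\rho/4+ChN^{J/(n(J-1))}$ on a cube of side $h$. This excludes (13) when $h^n\le cN^{-J/(J-1)}$, so all such cubes are tame. Then (12) yields $S_T\le Ce^{n\delta T}N^{J/(J-1)}$. Since $S_T\le\Lambda^{nT}$,
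$$N\ge c\,e^{-n\delta T}\Lambda^{-nT/J}S_T .$$
Taking $J$ large and renaming $\delta$ in b) and c) proves statement (c). ∎

## APPENDIX C. PROOF OF LEMMA 3

The two parts adapt classical arguments from [22] and [23].

**Part I – Sampled accessibility.** Time reversal does not change $\mathcal L_0$. It therefore suffices to show that $v\mapsto\hat F_v(q)$ has rank $2n$ on a dense set, for each $q=(x,w)$ with $x\in\mathbb X$ and $\|w\|=1$. Write $\hat Y(x,w)=(Y(x),DY(x)w)$; this operation preserves Lie brackets. Choose $t_0$ such that trajectories from $\mathbb X$ of duration $2t_0$ stay in a neighborhood where the fields are analytic and (2) holds.

For a piecewise constant input of duration less than $t_0$, pull the vectors $\hat g_i$ along the trajectory back to $q$ by the linearized flow. Let $E$ be their span, and choose the input so that $\dim E$ is maximal. Appending short constant pieces cannot enlarge $E$. Differentiate with respect to the durations of these pieces at zero. This shows that $E$ contains the pullbacks from the endpoint of all brackets $[\hat X_1,[\dots,[\hat X_k,\hat g_i]]]$ with $X_j\in f+G\mathbb U$. Since $\mathbb U$ has interior, multilinearity and (2) give $E=\mathbb R^{2n}$.

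Thus $2n$ of the pulled-back vectors are independent. Extend the input constantly and sample it with period $\Delta t\le t_0$, obtaining a word $v$ of length $\ell_0=\lceil t_0/\Delta t\rceil$. The pulled-back columns of $\Delta t^{-1}\partial_v\hat F_v$ are averages of the pulled-back $\hat g_i$ over single sampling intervals. They therefore have rank $2n$ for all small $\Delta t$, uniformly in a neighborhood of $q$. Compactness gives one threshold for all $q$. Finally, the minors of $\partial_v\hat F_v(q)$ are analytic in $v$, so a nonzero minor is nonzero on a dense subset of $\mathbb U^{\ell_0}$.

**Part II – Genericity.** Consider the fields $\operatorname{ad}_f^{2j}g_1$ and $\operatorname{ad}_{g_1}^{2j}f$ for $1\le j\le4n$, all of which lie in $\mathcal L_0$. The jets of $(f,g_1)$ for which they fail to give rank $2n$ in (2), for some unit vector $w$, form a closed semialgebraic set $\Sigma$.

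If $f(x)\ne0$, choose coordinates in which $f=\partial_1$. The vectors $(\partial_1^{2j}g_1,\partial_w\partial_1^{2j}g_1)$ can then be prescribed independently through the jet of $g_1$. Rank deficiency has codimension $2n+1$ for fixed $w$, and hence codimension at least $n+2$ when $w$ varies. The case $g_1(x)\ne0$ is symmetric, and $f(x)=g_1(x)=0$ has codimension $2n$. So $\Sigma$ has codimension greater than $n$. By Thom's transversality theorem, the pairs whose jets avoid $\Sigma$ form an open and dense set. ∎
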